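\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathop{\mathit{not}}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\hex}{\textsc{hex}}
\newcommand{\lean}[1]{\smallskip\noindent\textbf{#1.}}

\title{Tight Bounds on Auxiliary Atoms for Saturation\\ and Query Answering over Subprograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disjunctive answer set programs can reason about the answer sets of a normal subprogram by means of the saturation technique. The available encodings spend one copy of the subprogram on every query, and it was left open whether queries can share a copy. We settle this for queries that are not recursive through the calling program: the rules can be shared, but the atoms cannot. For a ground normal subprogram $S$ with $m$ auxiliary (non-input) atoms, $k$ queries are answered by a disjunctive program of size $O(km+\size S\log m)$, and also by one of polynomial size with $O(m(k+\log\size S))$ auxiliary atoms. For $k\le m$ and subprograms of polynomial size, the second bound is optimal up to a constant factor among all polynomial-size disjunctive programs without aggregates or conditional literals. The lower bounds use no complexity-theoretic assumption, and the term $km$ is needed even at size $2^{m^2}$. In polynomial-size programs, conditional literals save at most a factor $m^\varepsilon$ of this term. We also determine the exact arity of function-free non-ground encodings: a query with $f$ variables over auxiliary predicates of arity $r\ge1$ requires auxiliary arity $r+\max(f,1)$ in the worst case, and this suffices. The hard subprograms have many more input atoms than auxiliary ones. If their constraints consult a black-box source instead, as in \hex-programs, then subprograms of size $O(m)$ already force encodings of total size $\Omega(km)$.
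\end{abstract}

\tableofcontents

\section{Introduction}

In Answer Set Programming (ASP), a problem is written as a logic program whose answer sets are its solutions~\cite{GL91}. Often one has to reason about all these solutions at once. A calling program asks whether a \emph{subprogram} is inconsistent, or which atoms hold in some or all of its answer sets, and then works with the result. Disjunctive programs can do this by the \emph{saturation technique}~\cite{EG95}, which expresses that every guess passes a check. The check cannot freely use default negation, so such encodings are delicate, and several authors generate them automatically~\cite{EP06,GKS11,Redl18}. Redl~\cite{Redl18} offers them to the user as \emph{query atoms}, each of which is compiled into its own copy of a meta-program. \emph{Manifold programs}~\cite{FW11} likewise use one copy for each atom of interest.

Redl's work raises two questions. The first concerns \textbf{sharing between queries}. He suggests that several queries might be answered together, and he leaves non-ground queries for future work. This matters because asking for all consequences of a subprogram multiplies its size by its number of atoms. The second concerns the \textbf{price of default negation}. His examples show that negation is hard to remove from a check, and his encoding removes it by guessing a derivation order with quadratically many atoms. It was not known how much of this overhead is necessary. Completeness results do not help with either question, since all encodings involved are polynomial.

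We answer both questions. Besides the size of an encoding we count its \emph{auxiliary atoms}, which are all atoms other than the input facts. They span the search space of the solver, and for non-ground programs their number is governed by the arity of the auxiliary predicates. For $k\le m$ queries over a polynomial-size subprogram with $m$ auxiliary atoms, we show that a polynomial-size disjunctive encoding needs
\[
  \Theta\bigl(m\,(k+\log m)\bigr)
\]
auxiliary atoms in the worst case. Thus every query costs a copy of the atoms, and default negation costs a logarithmic factor that is paid only once. The rules of the subprogram, in contrast, need not be repeated for each query.

The lower bounds are unconditional. They hold for arbitrary disjunctive programs, whether or not these use saturation, are modular, or can be constructed efficiently. They have two restrictions. They do not cover aggregates, and the logarithmic term does not cover conditional literals either. Moreover, the hard subprograms have many input atoms, so we bound auxiliary atoms and arities rather than total size. Both restrictions disappear for the term $km$ when the subprogram consults a black-box external source.

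Our contributions are arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} recalls programs with inputs, queries and saturation.
\item Section~\ref{sec:upper} gives two encodings for $k$ queries, one of small size and one with few atoms. It also shows that recursive queries must be excluded.
\item Section~\ref{sec:lower} proves the main technical result, a lower bound on the number of auxiliary atoms of every disjunctive program for a simple property of the input facts.
\item Section~\ref{sec:ground} applies this bound to multiple queries and to inconsistency checking, and treats conditional literals and external sources.
\item Section~\ref{sec:nonground} determines the exact arity needed for non-ground queries.
\item Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.
\item Appendix~\ref{sec:proofs} contains the proofs.
\end{itemize}

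\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. Programs are ground except in Section~\ref{sec:nonground}.

\lean{Programs and inputs}
A \emph{(disjunctive) program} is a finite set of rules $h_1\vee\dots\vee h_n\leftarrow B$, where the $h_i$ are atoms and the body $B$ is a conjunction of literals $b$ or $\naf b$. It is \emph{normal} if $n\le1$ in all rules; rules with $n=0$ are \emph{constraints}. A set $M$ of atoms is an \emph{answer set} if it is a subset-minimal model of the \emph{reduct}, which consists of the rules whose bodies are true in $M$~\cite{FPL11}. The \emph{size} $\size P$ is the number of rules plus the number of atom occurrences.

A program comes with a set $D$ of \emph{input atoms}, which occur in no head. Its other atoms are \emph{auxiliary}. For $F\subseteq D$, let $P[F]$ be $P$ with the atoms of $F$ added as facts. An answer set of $P[F]$ contains $F$ and no other input atom, so we identify it with its auxiliary part.

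To \emph{choose} an atom $x$ means to add the rules $x\leftarrow\naf\bar x$ and $\bar x\leftarrow\naf x$ with a new atom $\bar x$. For a block $\mathbf x$ of $\ell$ chosen atoms, $\mathbf x=j$ denotes the conjunction that spells the $j$-th bit string of length $\ell$.

Let $S$ be normal with a set $A$ of $m\ge2$ auxiliary atoms. A \emph{ranking} $\rho\colon A\to\mathbb N$ \emph{certifies} $M\subseteq A$ if $M\cup F$ is a model of $S$ and every $b\in M$ is the head of a rule whose body is true and whose positive auxiliary body atoms have rank below $\rho(b)$. The answer sets of $S[F]$ are exactly the certified sets, and ranks below $m$ suffice~\cite{Fages94,BD94}.

\lean{Queries}
A \emph{query} $q$ is a conjunction of literals over $A$. We write $S[F]\models_b q$ if some answer set of $S[F]$ satisfies $q$. The empty query asks for consistency. A cautious query, which asks whether all answer sets satisfy $q$, is the complement of a brave query for one new atom that is derived when a literal of $q$ fails. We therefore consider brave queries only.

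\begin{definition}\label{def:answers}
A program $T$ with the input atoms of $S$ \emph{answers} the queries $q_1,\dots,q_k$ over $S$ if, for every input $F$, the program $T[F]$ is consistent and each of its answer sets contains the atom $\mi{yes}_i$ exactly for those $i$ with $S[F]\models_b q_i$.
\end{definition}

This is what a compilation of query atoms has to provide. Suppose that a calling program splits into a lower part that defines the input of $S$ and an upper part that uses the answers. By the splitting theorem~\cite{LT94}, we may place $T$ between the two and replace the query atoms by the atoms $\mi{yes}_i$.

\lean{Saturation}
Let $O$ be a program, and let $\Phi$ be a formula in disjunctive normal form (DNF) over input atoms, atoms of $O$, and a set $Y$ of new variables. The program $\mi{Sat}(\Phi)$ consists of the constraint $\leftarrow\naf\mi{ok}$, the rules
\[
 y\vee\bar y\leftarrow,\qquad y\leftarrow\mi{ok},\qquad \bar y\leftarrow\mi{ok}\qquad(y\in Y),
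\]
and one rule $\mi{ok}\leftarrow B$ for each term of $\Phi$. In $B$, a literal $\neg y$ with $y\in Y$ is written as $\bar y$, and all other negations are written with $\naf$.

\begin{lemma}[cf.~\cite{EG95}]\label{lem:sat}
The answer sets of $(O\cup\mi{Sat}(\Phi))[F]$ are the sets $M\cup\{\mi{ok}\}\cup\{y,\bar y\mid y\in Y\}$, where $M$ is an answer set of $O[F]$ and $\Phi$ holds under $M\cup F$ for every assignment to $Y$.
\end{lemma}

\section{Answering Many Queries at Once}\label{sec:upper}

Throughout this section, $S$ is a normal program with $m$ auxiliary atoms and $q_1,\dots,q_k$ are queries over $S$. A positive answer needs a witnessing answer set. A negative answer is a statement about all answer sets, and a single saturation can establish all negative answers together.

\subsection{Sharing the Rules}

The witnesses can share the rules as well. We guess all of them, let the saturation range over an index $i$, and send the $i$-th witness through one common checker.

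\begin{theorem}\label{thm:size}
One can construct in polynomial time a program of size $O(km+\size S\log m)$ that answers $q_1,\dots,q_k$ and has exactly one answer set for every input.
\end{theorem}

Separate copies cost at least $k\size S$. The uniqueness of the answer set also removes the repetition of solutions pointed out in~\cite{Redl18}.

If the input consists of given facts, \emph{weak constraints} can replace the witnesses altogether. A weak constraint charges a cost when its body is true, and only answer sets of least total cost are kept.

\begin{proposition}\label{prop:weak}
Let $L$ be the total length of the queries. There is a disjunctive program with weak constraints, of size $O(k+L+\size S\log m)$, that has for every input a unique optimal answer set, and this set contains $\mi{yes}_i$ iff $S[F]\models_b q_i$.
\end{proposition}

All brave and cautious consequences are thus obtained at size $O(\size S\log m)$, where a manifold program has size about $m\size S$. However, the optimization ranges over the whole program. This encoding therefore cannot be placed above guesses of the calling program.

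\subsection{Saving Atoms}

The encoding of Theorem~\ref{thm:size} introduces atoms for every rule of $S$. We can avoid them by guessing, inside the saturation, the number of a supporting rule for each atom.

\begin{theorem}\label{thm:atoms}
One can construct in polynomial time a program with $O(m(k+\log\size S))$ auxiliary atoms that answers $q_1,\dots,q_k$.
\end{theorem}

\subsection{Recursive Queries}

In~\cite{Redl18}, a query atom is evaluated by passing the current truth values of its input atoms to the subprogram. These atoms may themselves depend on the query atom, a case that Definition~\ref{def:answers} does not cover. There is a reason for this.

\begin{proposition}\label{prop:rec}
Consistency of ground disjunctive programs with one recursive query atom over a normal subprogram is $\Sigma_3^P$-hard.
\end{proposition}

Unless $\Sigma_2^P=\Sigma_3^P$, no polynomial-time translation into disjunctive programs handles this case. The correctness statement in~\cite[Section~4.2]{Redl18} should accordingly be read as excluding such recursion.

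\section{A Lower Bound for Disjunctive Programs}\label{sec:lower}

We now develop a method for showing that a property needs many auxiliary atoms. We allow a liberal way of reading off the result.

\begin{definition}
A program $T$ \emph{defines} a property $H$ of inputs if there is a family $\mathcal G$ of sets of auxiliary atoms such that $H(F)$ holds iff $T[F]$ has an answer set in $\mathcal G$.
\end{definition}

Consistency is one example. A program that answers queries also defines the properties ``all answers are positive'' and ``all answers are negative''.

\subsection{Guesses, Tests and Blockers}

A \emph{scheme} for $H$ is a finite set of \emph{guesses}, each with a set of properties called its \emph{tests}. We require that $H$ holds for an input iff some guess has all its tests true on that input.

\begin{lemma}\label{lem:scheme}
Suppose that a program of size at most $s$ with at most $a$ auxiliary atoms defines $H$. Then $H$ has a scheme with at most $2^a$ guesses and at most $2^a+s$ tests per guess, in which all tests are DNFs whose terms come from one pool of at most $s$ terms.
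\end{lemma}

Consider the set $[K]\times[t]$ of \emph{cells}, and call $\{i\}\times[t]$ the $i$-th \emph{group}. A set $z$ of cells is \emph{complete} if it meets every group. It is a \emph{selection} if it has exactly one cell in every group. There are $t^K$ selections.

\begin{definition}
Let $\tau$ be a test on sets of cells that fails at $z$. A \emph{blocker} of $\tau$ at $z$ is a set $Q$ of cells, disjoint from $z$, such that $\tau$ fails at every $z'\supseteq z$ with $z'\cap Q=\emptyset$. A selection $z^*$ is \emph{$\beta$-good} for a scheme if, for every $z\subsetneq z^*$, each test that fails at $z$ has a blocker at $z$ of size at most $\beta$.
\end{definition}

\begin{lemma}\label{lem:count}
A scheme for completeness with at most $2^a$ guesses has at most $2^a\beta^K$ $\beta$-good selections.
\end{lemma}

Intuitively, a guess can accept a selection only by leading to it one cell at a time, and each blocker offers at most $\beta$ ways to continue.

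\subsection{The Full-Cell Property}

A single rule can inspect many cells, so its blockers may be large. To prevent this, we represent each cell by a conjunction that has no small DNF.

\begin{definition}\label{def:H}
Give each cell $(i,j)\in[K]\times[t]$ the $u$ \emph{slots} $(i,j,v)$ with $v\in[u]$, and give each slot two input atoms $p_{ijv}$ and $p'_{ijv}$. A cell is \emph{full} in $F$ if each of its slots has at least one of its atoms in $F$. The property $H_{K,t,u}$ states that every group has a full cell:
\[
 H_{K,t,u}\;=\;\bigwedge_{i\in[K]}\ \bigvee_{j\in[t]}\ \bigwedge_{v\in[u]}\,(p_{ijv}\vee p'_{ijv}).
\]
\end{definition}

\begin{example}
There are two evident encodings of $H_{K,t,u}$. A normal program can guess a cell in every group and check by constraints that it is full, using $O(K\log t)$ auxiliary atoms. Alternatively, a saturation can range over a group and one slot in each of its cells, and check that one of these slots is occupied. This uses $O(\log K+t\log u)$ auxiliary atoms.
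\end{example}

The next theorem shows, in the parameter ranges we need, that no disjunctive program does substantially better than the cheaper of these encodings.

\begin{theorem}\label{thm:core}
Suppose that a program of size at most $s\ge4$ with at most $a$ auxiliary atoms defines $H_{K,t,u}$. Let $w=\lceil\log s\rceil$, assume $u\ge(Ktw)^2$, and put
\[
 \lambda=\frac{\log u}{2},\qquad
 b=\Bigl\lceil\frac{\log s+4}{\lambda}\Bigr\rceil,\qquad
 c=\Bigl\lceil\frac{K+2a+\log s+4}{\lambda}\Bigr\rceil .
\]
Then
\[
 a\;\ge\;K\log\frac{t}{2bc}-1 .
\]
\end{theorem}

The proof hides one random gap in every cell, so that filling the gap makes the cell full. A rule is unlikely to mention many gaps. An encoding argument then shows that a failing test has a small blocker, except with a probability so small that we can consider all of the exponentially many tests at once. Lemma~\ref{lem:count} gives the bound.

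\section{Application: The Cost of Queries and of Default Negation}\label{sec:ground}

\subsection{Ordinary Programs}

We first divide the groups among $k$ queries. One small subprogram serves all of them, since each answer set has to witness only one query. A program that reports all answers has no such freedom.

\begin{theorem}\label{thm:km}
For all sufficiently large $m$ and all $k\in[m]$, there are a normal program $S$ of size $m^{O(1)}$ with at most $4m$ auxiliary atoms and $k$ atomic queries over $S$ such that every program of size at most $2^{m^2}$ that answers them has more than $km/3$ auxiliary atoms.
\end{theorem}

Next we consider a single inconsistency check. The subprogram chooses a group $i$, using a block $\mathbf x$, and requires that none of its cells is full:
\begin{equation}\label{eq:neg}
 \mi{hole}_j\leftarrow \mathbf x=i,\ \naf p_{ijv},\ \naf p'_{ijv},
 \qquad\qquad \leftarrow\naf\mi{hole}_j
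 \qquad\text{for all } i,j,v .
\end{equation}
It is inconsistent exactly if $H_{K,t,u}$ holds. Default negation is applied here to a derived atom with many defining rules. This is the difficulty that Redl illustrates with Hamiltonian cycles~\cite[Section~3.1]{Redl18}.

\begin{theorem}\label{thm:log}
Let $m$ be sufficiently large and $m\le s\le2^{\sqrt m}$. Every program of size at most $s$ that defines $H_{m^2,m,m^{10}}$ has at least
\[
 \frac{m\log^2m}{16\log s}
\]
auxiliary atoms. This property is the inconsistency of a normal program of size $m^{O(1)}$ with at most $2m$ auxiliary atoms.
\end{theorem}

Together with Theorem~\ref{thm:atoms}, the two bounds determine the cost up to a constant factor.

\begin{corollary}\label{cor:tight}
For every $C\ge1$ there is a $\delta>0$ with the following property. For all sufficiently large $m$ and all $k\in[m]$, there are $k$ queries over a normal program of size $m^{O(1)}$ with at most $4m$ auxiliary atoms, such that every program of size at most $m^C$ that answers them has at least $\delta m(k+\log m)$ auxiliary atoms. The exponent in $m^{O(1)}$ does not depend on $C$.
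\end{corollary}

\subsection{Conditional Literals}

Redl's encoding uses conditional literals, which ground to conjunctions of implications. We allow, more generally, rule bodies that are propositional formulas of constant depth with unbounded fan-in, under the semantics of~\cite{FPL11} or~\cite{Ferraris05}. The size then counts the connectives as well. The copies remain necessary.

\begin{theorem}\label{thm:nested}
Fix $\varepsilon\in(0,1)$. For all sufficiently large $m$ and all $k\in[m]$, there are $k$ atomic queries over a normal program of size $m^{O(1)}$ with at most $4m$ auxiliary atoms, such that the following holds for all constants $d$ and $C$ once $m$ is large enough. Every program of size at most $m^C$ with bodies of depth at most $d$ that answers these queries has at least $km^{1-\varepsilon}$ auxiliary atoms.
\end{theorem}

\subsection{External Sources}

The subprograms above are larger than the bounds we prove for them. This is hard to avoid. A Boolean circuit for the answers yields an answering program of proportional size. A bound superlinear in $\size S$ for explicit ordinary subprograms would therefore be a superlinear circuit lower bound for functions in NP.

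For \hex-programs~\cite{EIST05} we can bound the total size. Their rule bodies may contain \emph{external atoms}, whose truth values are computed from the current interpretation by an external source. Let $g\colon[k]\times\{0,1\}^m\to\{0,1\}$ be an unknown source. The subprogram $S_g$ chooses a block $\mathbf x$ of $m$ atoms and atoms $\mi{sel}_1,\dots,\mi{sel}_k$, and it has the constraints
\[
 \leftarrow \mi{sel}_i,\ \naf\&g[i,\mathbf x]\qquad(i\in[k]).
\]
An external atom counts as one occurrence, so $\size{S_g}=O(m+k)$.

\begin{theorem}\label{thm:hex}
Let $T$ be a ground disjunctive \hex-program of size $s$ with $a$ ordinary atoms that answers $\mi{sel}_1,\dots,\mi{sel}_k$ over $S_g$ for every $g$. Its external atoms may be arbitrary, provided that each is evaluated with at most $\nu\ge1$ calls to $g$. Then
\[
 a\ge k\bigl(m-\log(2s\nu)\bigr).
\]
In particular, $s\ge km/2$ if $k\le m$, $\nu\le2^{m/4}$ and $m$ is sufficiently large. The same bounds hold if $T$ has weak constraints and reports the answers in its optimal answer sets, provided that external atoms occur only in hard or weak constraints.
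\end{theorem}

This covers aggregates, which are external atoms that make no calls. The last statement applies to manifold programs for $S_g$, and shows that their quadratic size is optimal under its restriction on external atoms.

\section{Application: Non-Ground Queries}\label{sec:nonground}

We now consider safe, function-free, non-ground programs with built-in comparisons for a linear order. They have no aggregates, conditional literals or arithmetic. An input consists of facts over the input predicates. One of these, $\mi{dom}$, lists the finite nonempty domain, which includes the constants of the subprogram. The \emph{arity} of a program is the largest arity of an auxiliary predicate.

A query $q(\mathbf Z)$ is a conjunction of literals over auxiliary predicates, with variables $\mathbf Z=Z_1,\dots,Z_f$. A program $T$ \emph{answers} it if, for every domain and input $F$, the program $T[F]$ is consistent and each answer set contains $\mi{yes}(\mathbf z)$ exactly for the tuples with $S[F]\models_b q(\mathbf z)$.

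\begin{theorem}\label{thm:arity}
Let $r\ge1$ and $f\ge0$.
\begin{enumerate}
\item[(i)] Every query with $f$ variables over a normal program of arity $r$ is answered by a disjunctive program of arity at most $r+\max(f,1)$.
\item[(ii)] There is a query with $f$ variables over a normal program of arity $r$, with input predicates of arity $O(r+f)$, that no disjunctive program of smaller arity answers.
\end{enumerate}
\end{theorem}

For $f=0$, this says that deciding inconsistency inside a disjunctive program costs exactly one additional argument position in the worst case. A guessed derivation order on pairs of atoms would double the arity. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Measure & Bound & Statement\\
\midrule
Ordinary programs & size & $O(km+\size S\log m)$ & \ref{thm:size}\\
Weak constraints, input given as facts & size & $O(k+L+\size S\log m)$ & \ref{prop:weak}\\
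Ordinary programs of polynomial size & atoms & $\Theta(m(k+\log m))$ & \ref{thm:atoms}, \ref{cor:tight}\\
Constant-depth bodies, polynomial size & atoms & $\ge km^{1-\varepsilon}$ & \ref{thm:nested}\\
Black-box source, $\size S=O(m)$ & size & $\ge km/2$ & \ref{thm:hex}\\
Non-ground programs & arity & $r+\max(f,1)$ & \ref{thm:arity}\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of query answering. The lower bounds in terms of $k$ assume $k\le m$.}
\label{tab:summary}
\end{table}

\section{Discussion and Related Work}\label{sec:related}

\lean{Related work on saturation and meta-programming}
The closest work is Redl's~\cite{Redl18}, from which we take query atoms and the questions studied here. Eiter and Polleres~\cite{EP06} combine a guessing and a checking program automatically, and Gebser, Kaminski and Schaub~\cite{GKS11} use meta-programming with saturation for optimization. Faber and Woltran~\cite{FW11} introduced manifold programs. These works give constructions rather than lower bounds. Our encodings use Janhunen's binary rankings~\cite{Janhunen06}. Sharing one checker by a universally quantified index is a classical device~\cite{SM73}. Languages with explicit quantification over answer sets~\cite{BJT16,ART19,CMR26} do not require a compilation into a single disjunctive program. Our bounds describe what such a compilation has to cost.

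\lean{Related work on lower bounds in ASP}
Lifschitz and Razborov~\cite{LR06} show, under a complexity assumption, that translations into propositional logic without new atoms must be large. Janhunen~\cite{Janhunen06} proves that certain modular translations do not exist. Hecher~\cite{Hecher22} shows that a logarithmic increase of the treewidth is needed when translating normal programs into SAT, assuming the Exponential Time Hypothesis. Our logarithmic factor has a different cause, since program~\eqref{eq:neg} has no positive recursion. Zhang and Zhang~\cite{ZZ17} prove arity lower bounds for translating disjunctive programs into normal ones, whereas our target is disjunctive. As in Ajtai's arity hierarchy~\cite{Ajtai83}, the arity of our input predicates grows with the bound to be proved. We are not aware of earlier tight bounds on the auxiliary atoms needed for query answering over subprograms.

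\lean{Related work on bounded-depth circuits}
The properties $H_{K,t,u}$ are alternating AND--OR trees of the kind used in depth hierarchy theorems~\cite{Hastad86,RST15}. That such properties are hard for the opposite order of quantifiers is classical, and Theorem~\ref{thm:hex} is a quantitative relative of the oracle separation by Baker and Selman~\cite{BS79}. Lemma~\ref{lem:count} is a bounded search tree argument, close to the top-down method of~\cite{HJP95}. The encoding step in the proof of Theorem~\ref{thm:core} follows the idea of Razborov's proof of the switching lemma~\cite{Razborov95}. For our purpose the number of atoms must be determined up to a constant factor, since even a polylogarithmic loss would erase Theorem~\ref{thm:log}. We achieve this by using one-sided blockers and by exploiting that all tests draw their terms from one small pool.

\section{Conclusion and Outlook}\label{sec:conclusion}

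\lean{Summary}
Non-recursive queries over a normal subprogram can share its rules and a single saturation. They cannot share its atoms. For polynomial-size ordinary programs and $k\le m$, the worst-case number of auxiliary atoms is $\Theta(m(k+\log m))$. For non-ground programs, the arity grows by exactly $\max(f,1)$ in the worst case.

\lean{Outlook}
We do not know whether the logarithmic factor remains necessary with conditional literals. A proof would have to exploit positive recursion in the subprogram. It is also open whether Theorem~\ref{thm:km} extends to programs with aggregates when there is no black-box source. We have not implemented the encodings. It would be useful to test whether the smaller grounding of Theorem~\ref{thm:size} outweighs the weaker propagation that a shared checker may cause.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
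By the splitting theorem, we may fix an answer set $M$ of $O[F]$ and evaluate the literals over $M\cup F$ in $\mi{Sat}(\Phi)$. What remains is a positive program and the constraint. An answer set must contain $\mi{ok}$, and hence all atoms $y$ and $\bar y$. This set is minimal iff the positive program has no model without $\mi{ok}$. Such a model contains an assignment to $Y$ that satisfies no term, and every such assignment is itself a model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The outer program $O$ chooses the atoms $\mi{yes}_i$ and, using $km$ further chosen atoms, sets $W_1,\dots,W_k\subseteq A$. The inner variables describe an index $i$, sets $I,J\subseteq A$, and a ranking $\rho$ with $\lceil\log m\rceil$ bits per atom. Let $C$ be a Boolean circuit that outputs $1$ iff the index is out of range or all of the following hold:
\begin{enumerate}
\item[(a)] If $\mi{yes}_i$ is false, then $W_i=\emptyset$.
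\item[(b)] If $\mi{yes}_i$ is true, then $W_i$ satisfies $q_i$, the set $W_i\cup F$ is a model of $S$, and it is not the case that $J\subsetneq W_i$ and $J\cup F$ is a model of the reduct of $S$ for $W_i\cup F$.
\item[(c)] If $\rho$ certifies $I$ and $I$ satisfies $q_i$, then $\mi{yes}_i$ is true and $W_i$ is lexicographically at most $I$.
\end{enumerate}
Selecting $W_i$ and $\mi{yes}_i$ takes $O(km)$ binary gates. So does evaluating all queries on $I$ and on the selected set. The model checks take $O(\size S)$ gates. The check of $\rho$ needs one comparison of ranks for each positive body occurrence, and hence $O(\size S\log m)$ gates.

Add an inner variable for each gate. Let $\Phi$ state that some gate variable disagrees with the inputs of its gate, or that the output variable is true. This is a DNF of size $O(km+\size S\log m)$. It holds for all inner assignments iff $C$ outputs $1$ for all $i,I,J,\rho$.

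Fix $i$. Condition (b), taken over all $J$, says that if $\mi{yes}_i$ is true, then $W_i$ is an answer set satisfying $q_i$. Condition (c), taken over all $I$ and $\rho$, says that if such an answer set exists, then $\mi{yes}_i$ is true and $W_i$ is at most the least one. Together with (a), this leaves exactly one outer assignment, and it has the correct answers. Apply Lemma~\ref{lem:sat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Choose only the atoms $\mi{yes}_i$. Use the inner variables $I$ and $\rho$, and a circuit stating that if $\rho$ certifies $I$, then $\mi{yes}_i$ holds for every query $q_i$ that $I$ satisfies. This circuit has $O(k+L+\size S\log m)$ gates. Proceed as in the previous proof. The answer sets correspond one-to-one to the supersets of $\{i\mid S[F]\models_b q_i\}$. Charging cost $1$ for each $\mi{yes}_i$ leaves only the least of them.
\end{proof}

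\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
The outer program chooses the atoms $\mi{yes}_i$. For each $i$ it contains a copy of $S$ with renamed auxiliary atoms, together with constraints requiring each literal of $q_i$ in this copy. We add $\mi{yes}_i$ to the bodies of all these rules. The outer program has $km+2k$ auxiliary atoms. The sets of $\mi{yes}$-atoms in its answer sets are exactly the subsets of the correct set.

The inner variables describe a set $I\subseteq A$ and the following binary fields: an index $i$, and for each $b\in A$ a rank $\rho(b)$ and a rule number $\sigma(b)$. These are $O(\log k+m\log\size S)$ variables. Let $\Phi$ state that one of the following holds:
\begin{enumerate}
\item[(a)] The index is out of range, or $\mi{yes}_i$ is true, or $I$ falsifies a literal of $q_i$.
\item[(b)] The set $I\cup F$ violates a rule of $S$.
\item[(c)] For some $b\in I$, the number $\sigma(b)$ does not denote a rule with head $b$, or this rule has a body literal that is false in $I\cup F$, or it has a positive auxiliary body atom $b'$ with $\rho(b')\ge\rho(b)$.
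\end{enumerate}
Each instance of these conditions involves at most three fields, and each field has polynomially many values. Listing the values gives a DNF of polynomial size without further variables. Some inner assignment falsifies $\Phi$ iff there is an $i$ with $\mi{yes}_i$ false and $S[F]\models_b q_i$. By Lemma~\ref{lem:sat}, exactly the outer answer sets with the correct answers remain, and there is at least one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Consider $\exists X\forall Y\exists Z\,\varphi$ with $\varphi$ in conjunctive normal form. Represent the literals over each variable $v$ by atoms $v$ and $\bar v$. The subprogram has the atoms for $X\cup Y$ as input. It chooses the atoms of $Z$, and for each clause it has a constraint that is violated when all atoms of the clause are absent. Let $\theta$ be the query atom that asks for its consistency. The truth of $\theta$ is monotone in the input. The calling program is
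\[
 v\vee\bar v\leftarrow\ \ (v\in X\cup Y),\qquad
 y\leftarrow\mi{ok},\ \ \bar y\leftarrow\mi{ok}\ \ (y\in Y),\qquad
 \mi{ok}\leftarrow\theta,\qquad \leftarrow\naf\mi{ok}.
\]
An answer set consists of $\mi{ok}$, all atoms for $Y$, and an assignment to $X$. A smaller model of the reduct keeps this assignment and omits $\mi{ok}$. By monotonicity, such a model exists iff $\theta$ is false for some assignment to $Y$. Hence the program is consistent iff the formula is true.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
The guesses are the sets $M\in\mathcal G$. Split each rule body into its auxiliary part and its input part.

The set $M\cup F$ is a model iff, for every rule whose auxiliary part is true in $M$ and whose head is false in $M$, some literal of the input part is false in $F$. This gives at most $s$ tests, each a disjunction of literals.

Every model of the reduct contains the facts $F$. For $M'\subsetneq M$, the set $M'\cup F$ fails to be such a model iff some rule has its auxiliary part true in both $M$ and $M'$, its head false in $M'$, and its input part true in $F$. This gives one DNF test for each $M'$.

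The terms used are the input parts of the rules and the complements of the input literals that occur in the program. There are at most $s$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a guess. For each incomplete $z$, some test of this guess fails at $z$. Fix such a test and a smallest blocker $Q(z)$ of it at $z$; one exists, as the set of all cells outside $z$ is a blocker.

Let $z^*$ be a $\beta$-good selection that passes all tests of the guess. Every $z\subsetneq z^*$ is incomplete and has $|Q(z)|\le\beta$. Moreover, $z^*$ meets $Q(z)$, since otherwise the fixed test would fail at $z^*$. Starting from $z=\emptyset$, we can therefore reach $z^*$ in $K$ steps, each of which adds a cell of the current $Q(z)$. The positions of these cells in the blockers determine $z^*$, so there are at most $\beta^K$ such selections. Every selection is complete and hence passes all tests of some guess.
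\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Take the scheme of Lemma~\ref{lem:scheme}. It has at most $2^{2a+1}s$ tests in total. Let $N=Kt$ be the number of cells. The assumption on $u$ gives $Nw/u\le2^{-\lambda}$.

\emph{Step 1: Few positive literals.}
In each slot, keep one of the two atoms uniformly at random and set the other to false. A term with more than $w$ positive literals survives with probability at most $2^{-w-1}<1/s$. Fix a choice under which no such term of the pool survives, and discard contradictory terms. Each slot is now a single Boolean variable, and every term has at most $w$ positive literals. Fix an order on the terms and on the literals of each term.

\emph{Step 2: Random gaps.}
In each cell $e$, choose one slot $\gamma(e)$ uniformly and independently, and call it the \emph{gap} of $e$. For a set $z$ of cells, let $F_\gamma(z)$ be the input in which all slots are true except the gaps of the cells outside $z$. Its full cells are exactly those of $z$. Evaluating the tests on $F_\gamma(z)$ therefore gives a scheme for completeness of $z$.

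Call a term \emph{viable} if all its negated slots are gaps. Other terms are false for every $z$. For a term $R$, let $R^+$ and $R^-$ be the sets of cells whose gaps occur in $R$ positively and negatively, respectively. These sets are disjoint. A viable term is true at $z$ iff $R^+\subseteq z$ and $R^-\cap z=\emptyset$.

Any $b$ given slots are all gaps with probability at most $u^{-b}$. Thus a given term is viable with $|R^-|\ge b$ with probability at most $u^{-b}$, and it has $|R^+|\ge b$ with probability at most $(w/u)^b$. Hence, except with probability $2s\,2^{-\lambda b}\le1/8$,
\begin{equation}\label{eq:narrow}
 |R^+\cup R^-|\le2b\quad\text{for every viable term $R$ of the pool.}
\end{equation}

\emph{Step 3: A greedy blocker.}
Fix a test $\tau$ and a set $z$ of cells, both independently of $\gamma$. If $\tau$ fails at $z$, run the following process. Call a term $R$ of $\tau$ \emph{open} for a set $Q$ of cells if it is viable, $R^-\cap z=\emptyset$, and $R^+\cap Q=\emptyset$. Let $Q_0=\emptyset$. In step $h=1,2,\dots$, let $R_h$ be the first term that is open for $Q_{h-1}$, and put
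\[
 Q_h=Q_{h-1}\cup\bigl((R_h^+\cup R_h^-)\setminus z\bigr).
\]
Stop when there is no open term.

Since $R_h$ is false at $z$, the set $R_h^+\setminus z$ is nonempty. Let $e_h$ be its least cell. Then $e_h\in Q_h\setminus Q_{h-1}$, so the cells $e_h$ are distinct and the process stops. The final set $Q$ is a blocker of $\tau$ at $z$. Indeed, it is disjoint from $z$, and a term that is true at some $z'\supseteq z$ with $z'\cap Q=\emptyset$ would be open for $Q$.

\emph{Step 4: The process is short.}
We claim that
\begin{equation}\label{eq:steps}
 \Pr_\gamma[\tau\text{ fails at $z$ and the process makes at least $c$ steps}]\le2^{-\lambda c}.
\end{equation}
Encode such a $\gamma$ by three items: the set $\{e_1,\dots,e_c\}$, the gaps of all other cells, and for each $h\le c$ the position of $\gamma(e_h)$ among the positive literals of $R_h$.

We show that this code determines $\gamma$. Suppose that $Q_{h-1}$ and the gaps of $e_1,\dots,e_{h-1}$ have been recovered. Then all gaps are known except those of $e_h,\dots,e_c$, and none of these cells lies in $Q_{h-1}$. Call a term of $\tau$ a \emph{candidate} if all its negated slots are known gaps of cells outside $z$, and none of its positive slots is the gap of a cell in $Q_{h-1}$. This can be checked from what is known.

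Every candidate is open for $Q_{h-1}$. Conversely, $R_h$ is a candidate. To see this, note that $e_h\notin R_h^-$ because $e_h\in R_h^+$. For $l>h$, the cell $e_l$ lies neither in $z$ nor in $Q_h$, and so it is not in $R_h^+\cup R_h^-$. Thus the gaps of all cells in $R_h^-$ are known. It follows that $R_h$ is the first candidate. The recorded position now reveals $e_h$ and its gap. At this point the gaps of all cells in $R_h^+\cup R_h^-$ are known, so $Q_h$ can be computed.

There are at most $\binom Nc u^{N-c}w^c$ codes, and there are $u^N$ choices of $\gamma$. The probability in \eqref{eq:steps} is therefore at most $(Nw/u)^c\le2^{-\lambda c}$.

\emph{Step 5: Counting.}
Fix a selection $z^*$. Apply \eqref{eq:steps} to all tests and all $z\subsetneq z^*$. The probability that one of these processes makes at least $c$ steps is at most
\[
 2^K\cdot2^{2a+1}s\cdot2^{-\lambda c}\le1/8 .
\]
If none does and \eqref{eq:narrow} holds, all resulting blockers have size at most $2bc$. So $z^*$ is $2bc$-good with probability at least $3/4$. By averaging, there is a $\gamma$ for which at least half of the $t^K$ selections are $2bc$-good. Lemma~\ref{lem:count} gives $t^K/2\le2^a(2bc)^K$, which is the stated bound.
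\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:km}]
Put $\ell=\lceil10\log m\rceil$, $t=2^\ell$, $u=m^{30}$ and $K'=\lfloor m/\ell\rfloor$. Index $K=kK'$ groups by the pairs $(i,h)\in[k]\times[K']$. The subprogram chooses $\mi{sel}_1,\dots,\mi{sel}_k$ and blocks $\mathbf x_1,\dots,\mathbf x_{K'}$ of $\ell$ atoms each. It has the constraints
\[
 \leftarrow\mi{sel}_i,\ \mathbf x_h=j,\ \naf p_{(i,h)jv},\ \naf p'_{(i,h)jv}
 \qquad\text{for all } i,h,j,v .
\]
Its size is $m^{O(1)}$, and it has $2k+2K'\ell\le4m$ auxiliary atoms. The atom $\mi{sel}_i$ holds in some answer set iff each group $(i,h)$ has a full cell. An answering program therefore defines $H_{K,t,u}$.

Suppose that it has at most $a=\lfloor km/3\rfloor$ auxiliary atoms and size at most $s=2^{m^2}$. Then $w=m^2$ and $Ktw\le2m^{14}\le\sqrt u$. Also $b\le m^2+4$ and $c\le4m^2+4$, so $2bc\le m^5\le\sqrt t$ for large $m$. Theorem~\ref{thm:core} yields
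\[
 a\ge K\ell/2-1\ge k(m-\ell)/2-1>km/3,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Use program~\eqref{eq:neg} with $m^2$ groups, $t=m$, $u=m^{10}$ and a block of $\lceil2\log m\rceil$ atoms. It has at most $2m$ auxiliary atoms for large $m$. A value of the block that denotes no group derives no atom $\mi{hole}_j$ and violates the constraints. So the program is consistent iff some group has no full cell.

For the lower bound, put $K=\lfloor m\log^2m/(16\log s)\rfloor$. Then $K\le m^2$, and for large $m$ we have $K\ge\log s+4$ and $K\ge5\log m$. Suppose that a program of size at most $s$ with at most $K$ auxiliary atoms defines $H_{m^2,m,m^{10}}$. Set the input atoms of all but $K$ groups to true and simplify. This gives a program for $H_{K,m,m^{10}}$ that is no larger and has no more auxiliary atoms.

Apply Theorem~\ref{thm:core} with $a=K$. Its assumption holds because $Ktw\le m^2\cdot m\cdot m\le\sqrt u$. We have $\lambda=5\log m$, and hence
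\[
 b\le\frac{2\log s}{\log m},\qquad
 c\le\frac{4K}{5\log m}+1\le\frac K{\log m},\qquad
 2bc\le\frac{4K\log s}{\log^2m}\le\frac m4 .
\]
The theorem gives $K\ge2K-1$, which is false. So at least $K+1$ auxiliary atoms are needed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For $k\ge\log m$, use Theorem~\ref{thm:km}. For $k<\log m$, use $k$ copies of the empty query over the subprogram of Theorem~\ref{thm:log}. An answering program defines its inconsistency, and so needs at least $m\log m/(16C)$ auxiliary atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
We use the following form of the switching lemma~\cite{HMS23}. A $\pi$-random restriction leaves each variable free with probability $\pi$ and otherwise fixes it uniformly, independently for all variables. For every function computed by a formula of constant depth and size $s$, there is a $\kappa=(\log s)^{O(1)}$ such that, for all $\pi$ and all integers $\beta\ge1$, the restricted function has decision tree depth at least $\beta$ with probability at most $(\pi\kappa)^\beta$. The bound on $\kappa$ depends only on the depth and on $s$.

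Put $u=\lceil m^\varepsilon\rceil$, $\ell=\lceil4\log m\rceil$, $t=2^\ell$ and $K'=\lfloor m/u\rfloor$. There are $K=kK'$ groups $(i,h)$. Each cell now has $u$ input atoms $p_{(i,h)jv}$, and it is \emph{odd} if an odd number of them are present. The subprogram chooses at most one atom $\mi{sel}_i$ and blocks $\mathbf x_1,\dots,\mathbf x_{K'}$ of $\ell$ atoms. For all $i,h,j,v$ it has the rules
\begin{align*}
 \mi{odd}_{h,v}&\leftarrow\mi{sel}_i,\ \mathbf x_h=j,\ \mi{odd}_{h,v-1},\ \naf p_{(i,h)jv},\\
 \mi{odd}_{h,v}&\leftarrow\mi{sel}_i,\ \mathbf x_h=j,\ \naf\mi{odd}_{h,v-1},\ p_{(i,h)jv},\\
 &\leftarrow\mi{sel}_i,\ \naf\mi{odd}_{h,u},
\end{align*}
where $\mi{odd}_{h,0}$ is replaced by false. It has $2k+K'(2\ell+u)\le4m$ auxiliary atoms for large $m$. All queries $\mi{sel}_i$ have a positive answer iff every group has an odd cell.

Let an answering program have $a$ auxiliary atoms. We may assume $a\le m^2$. As in Lemma~\ref{lem:scheme}, we get a scheme with at most $2^a$ guesses $M$. Each has one test for being a model and one test for each $M'\subsetneq M$. Under either semantics, these tests are formulas in the input atoms of depth $O(d)$ and size $m^{O(C)}$. For the semantics of~\cite{Ferraris05}, conjoin each subformula evaluated at $M'$ with the same subformula evaluated at $M$.

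Let $\kappa=(\log m)^{O(1)}$ be a common bound for all tests, and put $\pi=1/(2\kappa)$ and $\beta=2a+2$. Under a $\pi$-random restriction, one of the at most $2^{2a}$ tests has decision tree depth at least $\beta$ with probability at most $1/4$. Some cell has no free atom with probability at most $Kt\,e^{-\pi u}=o(1)$. Fix a restriction for which neither happens, and then fix all but one free atom in each cell.

The set $z$ of odd cells now determines the input, and we have a scheme for completeness of $z$ whose tests are decision trees of depth less than $\beta$. If a test fails at $z$, the cells outside $z$ that its tree inspects form a blocker. So all selections are $\beta$-good. Since $\beta\le m^3$ and $t\ge m^4$, Lemma~\ref{lem:count} gives $a\ge K\log m\ge km^{1-\varepsilon}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hex}]
Identify $g$ with the set $z=g^{-1}(1)$ of cells, where $K=k$ and $t=2^m$. All answers are positive iff $z$ is complete. The guesses are the interpretations $M$ that contain all atoms $\mi{yes}_i$. The tests state that $M$ is a model and, for each $M'\subsetneq M$, that $M'$ is not a model of the reduct. Each test evaluates at most $s$ external atoms under at most two interpretations, and so makes at most $2s\nu$ calls. If it fails, the calls that returned $0$ form a blocker. Lemma~\ref{lem:count} gives $2^{km}\le2^a(2s\nu)^k$.

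If $s\le km$, $k\le m$ and $\nu\le2^{m/4}$, then $\log(2s\nu)\le m/2$ for large $m$. Hence $s\ge a\ge km/2$.

In the case with weak constraints, the answer sets of the rules with nonempty heads do not depend on $g$. The guesses are those answer sets $M$ that contain all atoms $\mi{yes}_i$. One test states that $M$ satisfies the hard constraints. For every other such answer set $M'$, with or without the atoms $\mi{yes}_i$, one test states that $M'$ violates a hard constraint or costs at least as much as $M$. Each test again makes at most $2s\nu$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arity}]
(i) We write the encoding of Theorem~\ref{thm:atoms} with variables. The outer copies of $S$ are obtained by adding the $f$ query variables as arguments to all auxiliary predicates, which gives arity $r+f$. The outer program also defines the first element, the last element and the successor relation of the domain by stratified rules. These need arity at most $2\le r+1$.

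The inner index consists of $f$ domain elements. The rank of an atom consists of a number from a constant range and $r$ domain elements, compared lexicographically. Its rule number consists of the name of a rule of $S$ and one domain element for each variable of that rule.

A field of constant range for an atom $b(\mathbf X)$ is stored in constantly many predicates with arguments $\mathbf X$. A field whose value is a domain element is stored in one predicate with one more argument. This predicate holds a nonempty upward-closed subset of the domain, whose least element is the value. The elements of the index are stored in the same way in unary predicates. We add terms to $\Phi$ that are true if such a set omits the last element, or contains an element but not its successor. For the remaining sets, the value is $Y$ iff $Y$ is in the set and either $Y$ is first or its predecessor is not in the set.

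With these substitutions, conditions (a)--(c) in the proof of Theorem~\ref{thm:atoms} are the ground instances of finitely many conjunctions of literals and comparisons. All inner predicates have arity at most $r+1$. Correctness follows as before from Lemma~\ref{lem:sat}.

(ii) Over a domain of $n$ constants, a fixed program of arity $r'$ grounds to a program of size $n^{O(1)}$ with $O(n^{r'})$ auxiliary atoms.

Let first $f\ge1$, and put $e=2(r+f)$. The subprogram chooses unary relations $\mi{sel}_1,\dots,\mi{sel}_f$ and $r$-ary relations $\mi{pick}_1,\dots,\mi{pick}_e$. Using predicates of arity $r-1$, it requires that for each $h$ and each $(r-1)$-tuple $\mathbf X$ some $Y$ satisfies $\mi{pick}_h(\mathbf X,Y)$. With a tuple $\mathbf V$ of $3e$ variables, it has the constraint
\begin{align*}
 \leftarrow{}&\mi{sel}_1(Z_1),\dots,\mi{sel}_f(Z_f),\ \mi{pick}_1(\mathbf X,Y_1),\dots,\mi{pick}_e(\mathbf X,Y_e),\ \mi{dom}(\mathbf V),\\
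 &\naf p(\mathbf Z,\mathbf X,\mathbf Y,\mathbf V),\ \naf p'(\mathbf Z,\mathbf X,\mathbf Y,\mathbf V),
\end{align*}
where $\mi{dom}(\mathbf V)$ applies $\mi{dom}$ to each component. The query is $\mi{sel}_1(Z_1),\dots,\mi{sel}_f(Z_f)$.

Regard $(\mathbf Z,\mathbf X)$ as a group, $\mathbf Y$ as a cell of this group, and $\mathbf V$ as a slot. A tuple $\mathbf z$ has a positive answer iff every group $(\mathbf z,\mathbf x)$ has a full cell. So an answering program defines $H_{K,t,u}$ with $K=n^{r+f-1}$, $t=n^e$ and $u=n^{3e}$. If its arity is less than $r+f$, then Theorem~\ref{thm:core} applies for large $n$ with $a=O(K)$, $w=O(\log n)$, $b=O(1)$ and $c=O(K)$. It gives $a\ge K\log n-1$, a contradiction.

Let now $f=0$. The subprogram chooses exactly one element in each of $2r$ unary relations $\mi{sel}_h$. With tuples $\mathbf X$ of $r$ variables and $\mathbf V$ of $10r$ variables, it has the rules
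\begin{align*}
 \mi{hole}(\mathbf X)&\leftarrow\mi{sel}_1(Z_1),\dots,\mi{sel}_{2r}(Z_{2r}),\ \mi{dom}(\mathbf X),\ \mi{dom}(\mathbf V),\ \naf p(\mathbf Z,\mathbf X,\mathbf V),\ \naf p'(\mathbf Z,\mathbf X,\mathbf V),\\
 &\leftarrow\mi{dom}(\mathbf X),\ \naf\mi{hole}(\mathbf X).
\end{align*}
For $m=n^r$, it is inconsistent iff $H_{m^2,m,m^{10}}$ holds. A program of arity at most $r$ that answers the empty query would define this property with size $m^{O(1)}$ and $O(m)$ auxiliary atoms. Theorem~\ref{thm:log} requires $\Omega(m\log m)$ auxiliary atoms, a contradiction for large $n$.
\end{proof}

\end{document}
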